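# Sharp Dependence on $n$ for the Stochastic Average Gradient Method on Convex Sums, with and without Re-Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidt, Le Roux and Bach proved that the stochastic average gradient (SAG) method minimizes an average of $n$ convex $L$-smooth functions with expected error $O(n/k)$ after $k$ iterations. Their implementation uses a variant, left unanalyzed, that divides by the number of examples seen so far instead of by $n$. We determine the worst-case exponent of $n$ for both methods.

For the basic method and $k\ge4n$, the factor $n$ is necessary at every constant step size, even for identical functions of one variable. For the re-weighted method with step size $1/(nL)\le\alpha\le1/(16L)$, the averaged iterate has expected error
$$O\Big(\frac{(\alpha Ln)^{2/3}R^2/\alpha+n\alpha\sigma^2}{k}\Big),$$
where $R$ is the initial distance to a minimizer and $\sigma^2$ is the variance of the gradients there. For $k\ge n$ both terms are necessary, the first up to an arbitrarily small loss in the exponent. With the best constant step size up to $2/L$, the coefficient of $LR^2/k$ is therefore $n^{2/3-o(1)}$ when $\sigma=0$ and $n^{3/4-o(1)}$ when $\sigma=LR$. The main example is a smooth convex function on which the iterates pass their energy through a chain of increasingly slow planar orbits.

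## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^p}\ g(x):=\frac1n\sum_{i=1}^nf_i(x),$$
where each $f_i$ is convex and smooth. The SAG method [9, 12] stores a vector $y_i$ for each example, initially zero. Iteration $k$ draws $i_k$ uniformly and independently of the past, overwrites $y_{i_k}$ with $f'_{i_k}(x^{k-1})$, and forms the sum $d^k=\sum_iy_i^k$. The *basic* method then takes the step
$$x^k=x^{k-1}-\frac{\alpha}{n}d^k.\tag{1}$$

When $g$ is strongly convex and ill-conditioned, $n$ of these iterations can be worth nearly $n$ iterations of the full gradient (FG) method. Without strong convexity, Theorem 1 of Schmidt et al. [12] gives the rate $O(n/k)$. Per gradient evaluation, this is only the FG rate.

Schmidt et al. describe two ways to improve the early iterations. The first starts SAG from the output of one pass of a stochastic gradient (SG) method, and gives the rate $O(\sqrt n/k)$. The second is the *re-weighted* iteration
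$$x^k=x^{k-1}-\frac{\alpha}{m_k}d^k,\tag{2}$$
where $m_k$ is the number of distinct indices among $i_1,\dots,i_k$ [12, Section 4.2]. They found (2) to be the best of the three in practice and adopted it for their experiments, but gave no rate for it.

This leaves two questions. Is the factor $n$ an artifact of the analysis of (1)? How much of it does (2) remove?

We show that the factor is real, whatever the constant step size. Re-weighting reduces it polynomially. With the best constant step size $\alpha\le 2/L$, it becomes $n^{2/3}$ when the $f_i$ share a minimizer, and $n^{3/4}$ when the gradient variance at the solution is $L^2R^2$. Neither exponent can be lowered. In the worst case, re-weighting is therefore polynomially slower than the SG warm start.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 explains the examples informally. The appendices contain the proofs.

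## 2 Related Work

**Analyses of SAG.** Morin and Giselsson [10] prove convergence for $\alpha<1/(2L)$. Driggs et al. [7] treat a family of biased estimators, and Zhu et al. [15] give high-probability bounds. These works normalize by $n$. Dividing by $m_k$ goes back to the cyclic method of Blatt et al. [5]. We know of no earlier rate for (2), and no lower bound on the coefficient of $1/k$ for (1) or (2).

**Other finite-sum methods.** The convex-case bound for SAGA [6] has the same form as that for SAG. Methods with growing epochs reach accuracy $\epsilon$ in $O(n\log(1/\epsilon)+LR^2/\epsilon)$ evaluations [1]. The oracle lower bound of Woodworth and Srebro [14] has order $nLR^2/k^2$, so it cannot decide our questions.

**Vanishing damping.** With identical functions and no repeated index, (2) discretizes $t\ddot x+\dot x+\alpha g'(x)=0$. In the time $s=2\sqrt t$, this is the equation of Su et al. [13] with damping $1/s$ in place of $3/s$. Attouch et al. [4] and Apidopoulos et al. [2, 3] obtain the rate $s^{-2/3}=t^{-1/3}$ for such dynamics, and show that it is attained on the non-smooth function $|x|$.

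This is the source of our exponent, and our Lyapunov function adapts theirs to a random table and a random normalization. The new difficulty in the lower bound is to attain the exponent with a *smooth* function, and to make the first pass affect every later one.

**Ingredients of the examples.** Huber functions are the standard hard instances for gradient descent [8]. We also use the classical conservation of angular momentum under central forces.

## 3 Convergence Analysis

Throughout, each $f_i$ is convex with an $L$-Lipschitz gradient, and $g$ has a minimizer $x^*$ with
$$\|x^0-x^*\|\le R,\qquad \frac1n\sum_i\|f_i'(x^*)\|^2\le\sigma^2.$$
We write $\bar x^k=\frac1k\sum_{t=0}^{k-1}x^t$, and call $g(x)-g(x^*)$ the *error* of $x$. The hard problems may depend on $n$, $\alpha$ and $k$. When the $f_i$ are identical, we have $\sigma=0$ and the two table initializations in [12] coincide.

**Theorem 1 (basic method).** *For every $n\ge1$, $\alpha>0$ and $k\ge4n$, there is a problem with identical $f_i$ and $p=1$ on which, under (1), both $x^k$ and $\bar x^k$ have expected error at least*
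$$2^{-12}\,\frac{nLR^2}{k}.$$

For $\sigma=0$ and $\alpha=1/(16L)$, the upper bound in [12] is at most $144\,nLR^2/k$. It is therefore tight up to a constant, and tuning $\alpha$ cannot improve its order.

**Theorem 2 (re-weighted method, upper bound).** *There is an absolute constant $C$ such that, for $1/(nL)\le\alpha\le1/(16L)$ and $k\ge1$, iteration (2) satisfies*
$$\mathbb E[g(\bar x^k)]-g(x^*)\le\frac Ck\Big[(\alpha Ln)^{2/3}\frac{R^2}{\alpha}+n\alpha\sigma^2\Big].$$

**Theorem 3 (re-weighted method, lower bound).** *Let $1/(nL)\le\alpha\le2/L$ and $k\ge n$, and consider iteration (2).*

*(a) For each integer $J\ge1$, there is a problem with identical $f_i$ and $p\le4J+3$ on which, with probability at least $1/2$, both $x^k$ and $\bar x^k$ have error at least*
$$c_J\,(\alpha Ln)^{\frac23(1-3^{-J})}\,\frac{R^2}{\alpha k}.$$
*The constant $c_J>0$ depends only on $J$.*

*(b) For $n\ge2$, there is a quadratic problem with $p=1$ on which both $x^k$ and $\bar x^k$ have expected error at least $c\,n\alpha\sigma^2/k$. The constant $c>0$ is absolute.*

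Already $J=2$ gives the exponent $16/27>1/2$, in eleven variables. Optimizing the step size gives the following.

**Corollary 4.** *Let $k\ge n\ge16$ and $0\le\sigma\le LR$. Let $\mathcal E$ be the infimum over $0<\alpha\le2/L$ of the worst-case expected error of $\bar x^k$ under (2), over all dimensions. For every $\epsilon>0$,*
$$c_\epsilon\,n^{-\epsilon}\ \le\ \frac{k\,\mathcal E}{LR^2\big(n^{2/3}+n^{3/4}\sqrt{\sigma/(LR)}\big)}\ \le\ C,$$
*where $c_\epsilon>0$ depends only on $\epsilon$ and $C$ is absolute.*

| Method | $\sigma=0$ | $\sigma=LR$ |
|---|---|---|
| FG, with $k/n$ iterations | $n$ | $n$ |
| Basic SAG | $n$ | $n$ |
| Re-weighted SAG | $n^{2/3-o(1)}$ | $n^{3/4-o(1)}$ |
| SAG with SG warm start [12] | $O(\sqrt n)$ | $O(\sqrt n)$ |

*Table 1: Worst-case coefficient of $LR^2/k$ for $k\ge4n$, up to constant factors, with the best constant step size up to $2/L$. The last row is an upper bound.*

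## 4 The Hard Examples

This section is motivation only. Take $\alpha$ of order $1/L$.

During the first pass few table entries are overwritten, so $d^k$ behaves like the momentum of a particle with little friction. Under (1), a particle released from a steep wall coasts a distance $\sqrt nR$. If it then meets a gentle slope, it needs a long time to return. An overshoot of length $V$ costs about $V^2/(\alpha k)$ at iteration $k$, which gives Theorem 1.

Under (2), the mass of the particle grows like $t$, and this drains its energy. An adversary must store energy until $t\approx n$ and only then release it. An orbit in the cone $s\|x\|$ keeps a fraction $t^{-1/3}$ of its energy, which would allow $V^2\approx n^{2/3}R^2$.

Smoothness is the obstacle. The tip of the cone must be rounded, and the shrinking orbit eventually falls into the rounded part, where it loses energy faster. We avoid this by moving the energy to a wider orbit in a new plane before it is lost. Each orbit lasts for the cube of the lifetime of the previous one.

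We never solve for the trajectory. The Lyapunov function behind Theorem 2 bounds the momentum from above, and angular momentum then bounds the radius from below. In this way the upper bound is used to prove its own sharpness.

## 5 Discussion

In the worst case, the speed-up of basic SAG over FG does not survive the loss of strong convexity. Re-weighting restores part of it at no extra gradient cost. When $\sigma=LR$, the best step size has order $n^{-1/4}/L$, well below the usual choices. Our lower bounds concern (1) and (2) applied to $g$ itself. They do not cover restarts, step-size schedules or added regularizers.

Three gaps remain. Theorem 3(a) loses an arbitrarily small power of $\alpha Ln$. Its dimension grows as that loss shrinks, and we do not know whether this is necessary. Finally, Theorem 2 does not cover the step size $1/L$ used in practice, although Theorem 3 does.

## Appendix A: Proof of Theorem 1

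For $b>0$, define
$$\psi_b(u)=\begin{cases}0&u\le0,\\ u^2/(2b)&0\le u\le b,\\ u-b/2&u\ge b.\end{cases}$$
This function is convex, has $0\le\psi_b'\le1$, and satisfies $\psi_b(u)\ge u-b/2$. Its derivative is $(1/b)$-Lipschitz. Let $N=\alpha Ln$.

### A.1 Small step sizes

Take $f_i=\theta\psi_{R/2}$ with $\theta=\min\{R/(4\alpha k),LR/2\}$, and start at $x^0=R$. Under either (1) or (2), each step has length at most $\alpha\theta$. Hence $x^t\ge3R/4$ for $t\le k$, and both $x^k$ and $\bar x^k$ have error at least
$$\frac{\theta R}2=\min\Big\{\frac{R^2}{8\alpha k},\frac{LR^2}4\Big\}.\tag{3}$$
This proves Theorem 1 when $N\le512$.

### A.2 Large step sizes

Suppose $N>512$. Let $V=\frac3{64}R\sqrt N\ge R$ and $\theta=V/(4\alpha k)$. Start at $x^0=R$, with
$$f_i(x)=g(x)=\frac L2\max\{x,0\}^2+\theta\psi_{V/2}(-x).$$
The two terms are active on disjoint half-lines and $2\theta/V\le L$, so $g$ is $L$-smooth.

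Put $u=n/(2\sqrt N)$ and $T=\lceil u\rceil\le n$. While the iterates stay in $[0,R]$, we have $0\le d^t\le tLR$. By induction,
$$x^t\ge R-\frac{R\,t(t+1)}{8u^2}\ge\frac{3R}4\qquad(t\le T-1).$$
So each of the first $T$ gradients is at least $3LR/4$.

A gradient is still stored $l$ iterations later with probability $(1-1/n)^l$. These probabilities sum to at least $n/2$ over $0\le l<n$. Every table entry is at least $-\theta$. Thus, for $2n\le t\le k$,
$$\mathbb E x^t\le R-\tfrac38\alpha LTR+\alpha\theta t\le R-4V+V/4.$$
Also $x^t\le R+V/4$ for all $t\le k$. Since $k\ge4n$, both $\mathbb Ex^k$ and $\mathbb E\bar x^k$ are at most $-3V/4$. By Jensen's inequality, both expected errors are at least
$$\frac{\theta V}2=\frac{V^2}{8\alpha k}\ge2^{-12}\frac{nLR^2}k.\qquad\square$$

## Appendix B: Proof of Theorem 2

### B.1 Problem set-up and notation

Replacing $f_i$ by $\alpha f_i$ makes the step size $1$ and the smoothness constant $a=\alpha L$. We do this, and also take $x^*=0$ and $g(0)=0$. In this appendix, $\lesssim$ and $\asymp$ hide absolute constants.

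Let $\xi_i=f_i'(0)$, so that $\sum_i\xi_i=0$. We may assume $\sigma^2=\frac1n\sum_i\|\xi_i\|^2$. Let $\bar\xi_t$ be the average of $\xi_i$ over the examples seen by iteration $t$.

Conditionally on the whole sequence $(m_t)$, the examples first appear in a uniformly random order. The covariance formula for sampling without replacement gives, for $1\le s\le t$,
$$\mathbb E\big[\langle\bar\xi_s,\bar\xi_t\rangle\,\big|\,(m_t)\big]=\frac{n-m_t}{(n-1)m_t}\sigma^2\le\frac{\sigma^2}{m_t}.\tag{4}$$

### B.2 Lyapunov function

For $m\ge3$, define
$$\lambda_m=\frac2{3(m-2)},\qquad B_3=1,\qquad B_{m+1}=(1-\lambda_m)B_m.$$
Then $B_m\asymp m^{-2/3}$. Define also the positive definite quadratic form
$$Q_m(x,d)=\tfrac32\|d\|^2-\langle x,d\rangle+\gamma_m\|x\|^2,\qquad\gamma_m=\tfrac13+\tfrac m{6n},$$
which satisfies $Q_m(x,d)\ge\frac34\|d\|^2$. With $m=m_t$, let
$$\Phi_t=B_m\big[3m\,g(x^{t-1})+Q_m(x^{t-1},d^t)+4Y_t\big],\qquad Y_t=\sum_{i\text{ seen}}\|y_i^t-\xi_i\|^2.\tag{5}$$

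**Lemma 5.** *Suppose $a\le1/16$ and $m_t=m\ge3$. Let $\zeta_t=\frac1n\sum_{i\text{ unseen}}\|\xi_i\|^2$, and let $\mathbb E_t$ condition on the first $t$ iterations. Whatever values are stored for the seen examples,*
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-B_m\frac mn\,g(x^t)+4B_m\zeta_t.$$

### B.3 Lyapunov upper bound

We prove Lemma 5. Write $x=x^t$, $d=d^t$ and $\delta=d^{t+1}-d$. Let $q=1-m/n$ be the probability that the next example is new, and let
$$S=\frac1n\sum_i\|f_i'(x)-\xi_i\|^2.$$
Then
$$\mathbb E_t\delta=g'(x)-\frac dn,\qquad \mathbb E_tY_{t+1}=Y_t+S-\frac{Y_t}n,\qquad \mathbb E_t\|\delta\|^2\le2S+\frac{2Y_t}n+2\zeta_t.\tag{6}$$

*First hold $m$ fixed.* Since $x^{t-1}=x+d/m$, convexity and direct expansion give
$$\begin{aligned}
3m[g(x)-g(x^{t-1})]&\le-3\langle g'(x),d\rangle,\\
Q_m(x,d)-Q_m(x^{t-1},d)&\le\frac{\|d\|^2-2\gamma_m\langle x,d\rangle}m,\\
\mathbb E_tQ_m(x,d+\delta)-Q_m(x,d)&=\langle3d-x,\,g'(x)-d/n\rangle+\tfrac32\mathbb E_t\|\delta\|^2.
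\end{aligned}$$
We have $\frac1m-\frac3n\le\frac qm$ and $\frac1n-\frac{2\gamma_m}m=-\frac{2q}{3m}$. So the three right sides sum to at most
$$-\langle g'(x),x\rangle+\tfrac32\mathbb E_t\|\delta\|^2+\frac{2q}{3m}\big(Q_m(x,d)-\gamma_m\|x\|^2\big).\tag{7}$$

*Now account for a new example.* Because $3(m+1)B_{m+1}-3mB_m\le B_m$, replacing $m$ by $m+1$ in $\Phi_{t+1}$ adds at most
$$B_m\Big[g(x)-\lambda_mQ_m(x,d+\delta)+\frac{\|x\|^2}{6n}\Big].$$
The triangle inequality for $\sqrt{Q_m}$ gives
$$Q_m(x,d)\le\frac m{m-2}Q_m(x,d+\delta)+\frac m2\cdot\frac32\|\delta\|^2.$$
Also $\frac1{6n}\le\frac{2\gamma_m}{3m}$. The addition is therefore at most
$$B_m\Big[g(x)+\tfrac12\|\delta\|^2-\frac2{3m}\big(Q_m(x,d)-\gamma_m\|x\|^2\big)\Big].$$
It occurs with probability $q$, so in expectation its last term cancels the last term of (7). Using (6), we obtain
$$\frac{\mathbb E_t\Phi_{t+1}-\Phi_t}{B_m}\le-\langle g'(x),x\rangle+q\,g(x)+8S+4\zeta_t.$$

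Finally, a convex $a$-smooth function satisfies
$$f_i(0)\ge f_i(x)-\langle f_i'(x),x\rangle+\frac{\|f_i'(x)-\xi_i\|^2}{2a}$$
[11, Theorem 2.1.5]. Averaging over $i$ gives $\langle g'(x),x\rangle\ge g(x)+8S$, which proves the lemma. $\square$

### B.4 Initial value of the Lyapunov function

Let $t(m)$ be the first time that $m_t=m$. Put $m_\circ=\lfloor1/(4a)\rfloor\in[4,n/4]$, $\tau=t(m_\circ)$ and $\Gamma=\max_{t\le\tau}\|x^t\|$.

Each stored vector satisfies $\|y_i^t-\xi_i\|\le a\max_{s<t}\|x^s\|$. Hence
$$\Gamma\le(1+a)^\tau\Big(R+\sum_{t=1}^\tau\|\bar\xi_t\|\Big).$$

The times spent at the levels $m<m_\circ$ are independent geometric variables with success probability at least $3/4$. It follows that $\mathbb E(1+a)^{6\tau}\le e^{O(am_\circ)}\lesssim1$. By Minkowski's inequality, $\sum_{t=1}^\tau m_t^{-1/2}$ has $L^4$ norm $O(\sqrt{m_\circ})$. Conditioning on $(m_t)$, applying (4), and then using Cauchy–Schwarz gives
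$$\mathbb E[(1+a\tau)\Gamma^2]\lesssim R^2+m_\circ\sigma^2.$$

For $t\le\tau$ we have $g(x^t)\le a\Gamma^2/2$. At time $\tau$ we have $\|d^\tau\|\le\Gamma+m_\circ\|\bar\xi_\tau\|$ and $Y_\tau\le\Gamma^2$. Therefore
$$\mathbb E\sum_{t<\tau}g(x^t)\lesssim R^2+m_\circ\sigma^2,\qquad\mathbb E\Phi_\tau\lesssim m_\circ^{-2/3}(R^2+m_\circ\sigma^2).\tag{8}$$

### B.5 Convergence rate

The quantity $\zeta_t$ is the conditional mean of $\|\xi_{i_{t+1}}\|^2$ times the indicator that $i_{t+1}$ is new. Hence
$$\mathbb E\sum_{t\ge\tau}B_{m_t}\zeta_t=\sigma^2\sum_{m=m_\circ}^{n-1}B_m\lesssim n^{1/3}\sigma^2.$$
Lemma 5, optional stopping and Fatou's lemma now give, for all $m\ge m_\circ$,
$$\mathbb E\Phi_{t(m)}\le\mathcal B,\qquad\mathbb E\sum_{t\ge\tau}B_{m_t}\frac{m_t}ng(x^t)\le\mathcal B,\qquad\text{where }\mathcal B\lesssim a^{2/3}R^2+n^{1/3}\sigma^2.$$

The second bound implies $\mathbb E\sum_{t\ge\tau}(m_t/n)g(x^t)\lesssim n^{2/3}\mathcal B$. The first implies
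$$\mathbb E\sum_{t\ge\tau}\Big(1-\frac{m_t}n\Big)g(x^t)=\sum_{m=m_\circ+1}^n\mathbb E\,g(x^{t(m)-1})\le\sum_{m=3}^n\frac{\mathcal B}{3mB_m}\lesssim n^{2/3}\mathcal B.$$
Adding these two bounds and (8) yields
$$\sum_{t\ge0}\mathbb Eg(x^t)\lesssim(an)^{2/3}R^2+n\sigma^2.$$
Theorem 2 follows by applying Jensen's inequality and undoing the scaling. $\square$

## Appendix C: Proof of Theorem 3 and Corollary 4

### C.1 Problem set-up and notation

For part (a), again scale to step size $1$ and smoothness constant $a\in[1/n,2]$. All $f_i$ equal one function $g$, so each step subtracts the average of the stored gradients.

Fix $J$ and put $N=an$. Until Section C.6, implicit constants depend only on $J$, and $o(\cdot)$ refers to $N\to\infty$. If $N$ is bounded in terms of $J$, the claim follows from (3). We may therefore assume that $N$ is large.

Let $\beta\in(0,1/6]$ be a constant chosen below, and set $T_f=4\lfloor\beta n/64\rfloor$. Define the event
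$$\mathcal C=\{m_t\ge(1-\beta)t\text{ for all }t\le T_f\}.$$
The number of repeats $t-m_t$ is non-decreasing and has mean at most $t^2/(2n)$. By Markov's inequality, a violation in $(2^{l-1},2^l]$ has probability at most $2^l/(\beta n)$. Summing over $l$ gives $\mathbb P(\mathcal C)\ge3/4$.

### C.2 Timers and switches

Let $T\le T_f$ be a multiple of $4$. A function $h$ is an *$(E,T,M)$-timer* along a run if
$$h(x^t)\ge E\quad(T/2\le t\le T),\qquad h(x^t)\le E/4\quad(MT\le t\le T_f).$$

A *switch* driven by $h$ is a term of $g$ of the form
$$\psi_{E/4}(h-FX-Dw),\qquad D=4\sqrt{E/T}.$$
Here $F\ge0$, $X$ is a coordinate to be pushed, and $w$ is a new coordinate that starts at zero.

Let $\phi_t\in[0,1]$ be the value of $\psi'_{E/4}$ in this term at $x^t$. Let $\bar\phi_t$ be the average of these values over the gradients stored at iteration $t$, and put $W_t=\sum_{s=1}^t\bar\phi_s$. By time $t$, the switch has moved $X$ by $FW_t$ and $w$ by $DW_t$.

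Write the argument of the switch as $h(x^t)-D^2W_t+e_t$. If no other term involves $w$, then $e_t=-FX_t$.

**Lemma 6.** *Suppose that $\mathcal C$ holds, that $h$ is an $(E,T,M)$-timer with $M\ge1$, and that $|e_t|\le E/4$ for $t\le T$. Then*
$$W_T\ge T/32,\qquad\sum_{t<T}\phi_t\ge2^{-13}T.$$
*Moreover, $\phi_t=0$ at every $t\in[MT,T_f]$ with $|e_t|\le E/4$.*

*Proof.* Suppose $\phi_t<1$ for some $t\in[T/2,T)$. Then $D^2W_t>E/2$, which says $W_t>T/32$.

Otherwise $\phi_t=1$ on that whole interval. For $t\in(3T/4,T]$, at least $m_t-m_{T/2}\ge T/8$ stored gradients then have $\phi=1$. So $\bar\phi_t\ge1/8$ on $T/4$ iterations, and again $W_T\ge T/32$.

Put $I=\sum_{t<T}\phi_t$. For $t\le T$ we have $\bar\phi_t\le\min\{1,2I/t\}\le\sqrt{2I/t}$. Hence $W_T\le\sqrt{8IT}$, which gives the second claim.

For the last claim, the argument of the switch is at most $E/4-E/2+E/4=0$. $\square$

### C.3 The function and its constants

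The function has $J$ levels, with time scales
$$\tau_j=4\big\lceil(aT_f)^{3^{j-J-1}}/a\big\rceil\quad(1\le j\le J),\qquad\tau_{J+1}=T_f.$$
Thus $a\tau_j\to\infty$ and $a\tau_{j+1}\asymp(a\tau_j)^3$.

**Constants.** Let $C_1\ge1$ be the constant in (12) below, which depends only on $J$. Level 1 has $M=4$. Given the value of $M$ at a level, define for that level
$$U=2^{22}M^2,\qquad\eta=U^{-2},\qquad K=4\Big(\frac{C_1}\eta+1\Big),\qquad c_2=\frac1{4C_1M^2U^2},\qquad c_1=\frac{\eta c_2}2.$$
The next level uses $M'=\lceil(4C_1/c_1)^3\rceil$. We take $\beta$ to be the smallest $\eta$ over all levels.

**Level $j$.** The level receives functions $h_1,h_2$ and numbers $E_1\ge E_2$. We will show that $h_l$ is an $(E_l,T_l,M)$-timer, where $T_1=\tau_j$ and $T_2=U\tau_j$. Put
$$t_*=MT_2,\qquad F=\sqrt{E_2/(Kt_*)},\qquad\ell_t=Ft_*(t_*/t)^{1/3}.$$
Let $T'$ be the next level's $T_2$ if $j<J$, and let $T'=T_f$ if $j=J$. For large $N$ we have $2t_*\le\tau_{j+1}\le T'\le T_f$.

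The level introduces a planar variable $X=(X_1,X_2)$ that starts at zero. It adds three terms to $g$:

- for $l=1,2$, a switch with parameters $(E_l,T_l,F)$ that is driven by $h_l$ and pushes $X_l$;
- the rounded cone $H_j=\eta F\,\psi_r(\|X\|)$, where $r=c_2\ell_{T'}$.

Both input functions of the next level equal $H_j$. An input with time parameter $T$ is given the value $E=c_1F\ell_T$.

**Inputs to level 1.** For $l=1,2$, take a coordinate $u_l$ that starts at $R/2$. Define
$$h_l=s_l\psi_{R/16}(u_l),\qquad s_l=\frac R{8T_l},\qquad E_l=\frac{s_lR}8,$$
and add $h_l$ to $g$.

The derivative of $g$ in $u_l$ lies in $[0,2s_l]$, and is at least $s_l$ when $u_l\ge R/16$. So $u_l$ is non-increasing, is at least $R/4$ up to time $T_l$, and is at most $R/16$ from time $4T_l$ on. Hence $h_l$ is an $(E_l,T_l,4)$-timer along every run.

**The last two terms.** Let $E_f=c_1F\ell_{T_f}$, using the quantities of level $J$. Put
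$$D_f=4\sqrt{E_f/T_f},\qquad V=D_fT_f/32,\qquad\theta=V/(8k).$$
With one more coordinate $w$ that starts at zero, add
$$\psi_{E_f/4}(H_J-D_fw)+\theta\psi_{V/8}(w).$$

There are $4J+3$ coordinates in all. Every term is convex, is non-negative, and vanishes at the origin. So the origin is a minimizer, and $\|x^0\|\le R$.

### C.4 Verifying smoothness

Let $A_j$ be the product $E_2T_2$ at level $j$, and let $A_{J+1}=E_fT_f$. Write $F_j$ for the value of $F$ at level $j$. The definitions give
$$A_1\asymp R^2,\qquad A_{j+1}\asymp A_j(\tau_{j+1}/\tau_j)^{2/3},\qquad F_j^2\asymp A_j/\tau_j^2.\tag{9}$$
The coefficients $D$ at level $j$ have the same order as $F_j$. So the slopes $F$ and $D$ of all later levels, as well as $D_f$ and $\theta$, are $o(F_j)$.

The cone $H_j$ has smoothness constant
$$\eta F/r\asymp\tau_{j+1}^{1/3}\tau_j^{-4/3}\asymp a(a\tau_j)^{-1/3}=o(a).$$
The inputs to level 1 have smoothness constant $2/T_l=o(a)$.

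Now consider a switch whose input has slope at most $s$. Its smoothness constant exceeds that of the input by at most $4(s^2+F^2+D^2)/E$. Here $(F^2+D^2)/E\lesssim1/T=o(a)$, and $s^2/E$ has the same order as the smoothness constant of the input.

The last term has smoothness constant $1/k\le a/N$. For large $N$, every sum of terms of $g$ is therefore $\min\{a,1/16\}$-smooth.

### C.5 Verifying the timers

We show that each level turns its two input timers into timers for the next level.

Fix level $j$. The force on $X$, meaning minus the $X$-block of $g'$, is $F(\phi_1,\phi_2)$ plus a vector parallel to $X$. The parallel part comes from $H_j$ and the at most two switches that it drives, so its norm is at most $3\eta F$. The total force has norm at most $2F$. Consequently,
$$\|X_t\|\le2Ft,\qquad X_{1,t}\ge FW_{1,t}-3\eta Ft.\tag{10}$$

Let $P_t$ be minus the $X$-block of $d^t$, so that $X_t=X_{t-1}+P_t/m_t$. Define the angular momentum
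$$\Lambda_t=X_t\wedge P_t=X_{t-1}\wedge P_t,\qquad\text{where }u\wedge v=u_1v_2-u_2v_1.$$
Let $z_t$ be the $X$-block of the entry overwritten at iteration $t+1$. Forces parallel to $X$ exert no torque, so
$$\Lambda_{t+1}=\Lambda_t+F(X_{1,t}\phi_{2,t}-X_{2,t}\phi_{1,t})+X_t\wedge z_t,\qquad\mathbb E_t[X_t\wedge z_t]=-\Lambda_t/n.\tag{11}$$

**Step 1: the switches start an orbit.** Suppose that $\mathcal C$ holds and both inputs are timers. For $t\le t_*$, (10) gives $F\|X_t\|\le2E_2/K\le E_2/4$. So Lemma 6 applies to both switches, and gives
$$W_{1,t}\ge T_1/32\ \ (t\ge T_1),\qquad\sum_{t<T_2}\phi_{2,t}\ge2^9M^2T_1,\qquad\phi_{1,t}=0\ \ (MT_1\le t\le t_*).$$
At most $\beta t_*$ of the vectors $z_t$ with $t<t_*$ are non-zero. Summing (11) and using (10),
$$\Lambda_{t_*}\ge F^2\Big[\frac{T_1}{32}(2^9M^2-1)T_1-3\eta t_*^2-2M^2T_1^2-4\beta t_*^2\Big].$$
Since $\beta t_*^2\le\eta t_*^2=M^2T_1^2$, we obtain $\Lambda_{t_*}\ge F^2T_1^2$.

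**Step 2: the switches stay off.** Let $g_j$ be the sum of $H_j$, all terms of later levels, and the last two terms. Let $Z$ consist of $X$ and all later coordinates. By (9), both $g_j'$ and the $Z$-block of $g'$ have norm at most $3F$ for large $N$.

Form the Lyapunov function (5) for $g_j$ from the $Z$-blocks of the iterate and the table, with all $\xi_i=0$. Since $\|Z_t\|\le3Ft$, on the event $m_{t_*}\ge t_*/2$ we have
$$\Phi_{t_*}\le C_0F^2t_*^{4/3},$$
where $C_0$ is absolute.

Let $\rho$ be the first $t\ge t_*$ with $\phi_{1,t}+\phi_{2,t}>0$. From time $t_*$ until time $\rho$, the $Z$-block follows (2) for $g_j$. By Lemma 5, on the event $m_{t_*}\ge t_*/2$ the stopped process $\Phi_{\min(t,\rho)}$, $t\ge t_*$, is a non-negative supermartingale. By the maximal inequality, it stays below $8JC_0F^2t_*^{4/3}$ outside an event of probability at most $1/(8J)$.

Exclude that event and assume $\mathcal C$. We have $H_j\le g_j$, $Q_m\ge\frac34\|d\|^2$, and $H_j(X_t)\le H_j(X_{t-1})+F\|P_t\|/m_t$. Hence, for $t_*\le t\le\min\{\rho,T_f\}$,
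$$H_j(X_t)\le C_1F\ell_t,\qquad\|P_t\|\le C_1F^2t_*^2/\ell_t.\tag{12}$$
The constant $C_1$ depends on $J$ and on none of the other choices in Section C.3.

Now $\|X\|\le H_j/(\eta F)+r/2$. So in this range $\|X_t\|\le(K/4)Ft_*$, and $\|X_t\|\le(K/4)\ell_t$ if also $t\le T'$. The first of these bounds says $F\|X_t\|\le E_2/4$. If both inputs are timers and $\rho\le T_f$, Lemma 6 then gives $\phi_{1,\rho}=\phi_{2,\rho}=0$, a contradiction. Thus $\rho>T_f$.

**Step 3: the orbit persists.** Starting from $t_*$, stop the process at the earliest of $\rho$, $T'$, and the first time that $\|X_t\|>(K/4)\ell_t$. By (11), the stopped version of
$$(1-1/n)^{t_*-t}\Lambda_t$$
is a martingale. The prefactor is at most $2$, because $T'\le n/16$. Since $\|z_t\|\le2F$ and $T'\lesssim\tau_j^3$, the total variance of the increments is
$$O\Big(F^2\sum_{t_*\le t\le T'}\ell_t^2\Big)=O\big(F^4t_*^{8/3}T'^{1/3}\big)=o(F^4T_1^4).$$
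By Kolmogorov's inequality, the martingale stays within $F^2T_1^2/2$ of its initial value outside an event of probability $o(1)$.

Exclude this event too, and assume the conclusions of Steps 1 and 2. The process is then not stopped before $T'$, and $\Lambda_t\ge F^2T_1^2/4$ on $[t_*,T']$. On this interval, (12) gives
$$\|X_t\|\ge\frac{\Lambda_t}{\|P_t\|}\ge c_2\ell_t\ge r,\qquad\text{and hence}\qquad H_j(X_t)\ge c_1F\ell_t.$$
Together with (12), this shows that $H_j$ is a $(c_1F\ell_T,T,M')$-timer for every multiple $T$ of $4$ in $[2t_*,T']$.

The excluded events were defined without assuming that any input is a timer. By a union bound, $\mathcal C$ holds and none of them occurs, at any level, with probability at least
$$1-\tfrac14-\tfrac18-o(1)\ge\tfrac12.$$
On this event, induction on $j$ shows that $H_J$ is a timer with $E=E_f$ and $T=T_f$.

### C.6 The final overshoot

Let $W_t$ refer to the last switch. Then $w_t=D_fW_t-v_t$, where $v_t\in[0,\theta t]$ is the displacement caused by the last term of $g$. For $t\le k$ we have $v_t\le V/8$, so
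$$|e_t|=D_fv_t\le E_f/16.$$
Lemma 6 gives $D_fW_{T_f}\ge V$. Because $W_t$ is non-decreasing,
$$w_t\ge7V/8\quad(T_f\le t\le k),\qquad w_t\ge-V/8\quad(0\le t\le k).$$

Since $k\ge2T_f$, the $w$-coordinates of $x^k$ and $\bar x^k$ are both at least $3V/8$. The last term of $g$ alone then gives both points an error of at least
$$\frac{5\theta V}{16}\asymp\frac{A_{J+1}}k\asymp\frac{R^2}k\Big(\frac{T_f}{\tau_1}\Big)^{2/3}\asymp\frac{R^2}k\,N^{\frac23(1-3^{-J})},$$
by (9). Undoing the scaling proves Theorem 3(a). $\square$

### C.7 The variance term

We return to the original scaling. Choose scalars $\xi_i$ with mean zero and mean square $\sigma^2$. Let
$$f_i(x)=\frac\mu2x^2+\xi_ix,\qquad x^0=0,\qquad\mu=\frac{\kappa}{\alpha k},$$
where $\kappa\le1/2$ is a small absolute constant. Then $\mu\le L$.

Put $\Sigma=\sum_{s\ge1}|\bar\xi_s|$. By (2), for $t\le k$,
$$\Big|x^t+\alpha\sum_{s=1}^t\bar\xi_s\Big|\le\kappa\max_{s\le k}|x^s|.$$
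This inequality implies $\max_{s\le k}|x^s|\le2\alpha\Sigma$, so its right side is at most $2\kappa\alpha\Sigma$.

We next bound $\Sigma$. While $m_t\le n/4$, each sample is new with probability at least $3/4$. Hoeffding's inequality therefore gives $\mathbb P(m_s\le s/4)\le e^{-s/2}$ for $s\le n$. With (4), this yields $\mathbb E\bar\xi_s^2=O(\sigma^2/s)$ for $s\le n$.

For $s>n$, we use $m_s\ge m_n$, $\mathbb E(1-m_s/n)\le e^{-s/n}$ and Cauchy–Schwarz. These give $\mathbb E\bar\xi_s^2=O(\sigma^2e^{-s/(2n)}/n)$. By Minkowski's inequality, $\|\Sigma\|_{L^2}=O(\sigma\sqrt n)$.

All the covariances in (4) are non-negative, and they are at least $\sigma^2/n$ when $s,t\le n/2$. Hence $\mathbb E(\sum_s\omega_s\bar\xi_s)^2\ge n\sigma^2/36$ for any non-negative weights with $\omega_s\ge1/2$ for $s\le n/2$. The weights arising in $x^k$ and in $\bar x^k$ both have this property.

For small enough $\kappa$, both points therefore have mean square $\Omega(\alpha^2n\sigma^2)$. Multiplying by $\mu/2$ proves Theorem 3(b). $\square$

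### C.8 Optimizing the step size

For the upper bound in Corollary 4, apply Theorem 2 with
$$\alpha=\min\Big\{\frac1{16L},\ n^{-1/4}L^{1/2}(R/\sigma)^{3/2}\Big\},$$
taking the first value if $\sigma=0$. This step size is at least $1/(nL)$.

For the lower bound, (3) handles $\alpha<1/(nL)$. For the remaining step sizes, Theorem 3 with large $J$ bounds $k$ times the worst-case error from below by
$$c_\epsilon n^{-\epsilon}\big[(nL)^{2/3}R^2\alpha^{-1/3}+n\alpha\sigma^2\big].$$
The first term in brackets is at least $2^{-1/3}n^{2/3}LR^2$. The sum is also at least the geometric mean of the two terms with weights $3/4$ and $1/4$, which equals $n^{3/4}LR^2\sqrt{\sigma/(LR)}$. $\square$
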